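# How Slow May the Actor Be? A Sharp Limit on Time-Scale Separation in Distributed Off-Policy Actor-Critic

Claude

*Autonomous unpublished manuscript*

***Abstract*— The distributed off-policy Actor-Critic algorithm with GTD(1) Critics is designed to run with an Actor step size $\beta$ much smaller than the Critic step size $\alpha$. This paper determines how much smaller $\beta$ may be. For $\beta=\alpha^{\nu}$, the Actor follows its gradient ODE if $\nu<\kappa$ and, under generic conditions, fails to follow it if $\nu>\kappa$. Here $\kappa>1$ is an explicit spectral index, minimized over the agents and along the ODE trajectory. Thus separation of the time scales is unnecessary, and too much of it destroys convergence. The network stays near a stable equilibrium for $\alpha^{-\kappa+o(1)}$ iterations, for every finite $\nu\ge1$. With $\alpha$ fixed and small, it follows the ODE for only $\exp(\Theta(\sqrt{\log(1/\beta)}))$ iterations. Projecting the Critics onto any ball removes the restriction.**

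## I. Introduction

Actor-Critic (AC) methods are usually justified by a two-time-scale argument [3]. The Actor is made slow, so that the Critic can be replaced by its equilibrium. In this argument, making the Actor still slower costs only time.

We consider the algorithm of Stanković, Beko and Stanković [1], which connects copies of Maei's gradient AC scheme [2] by consensus. Its weak convergence to an ordinary differential equation (ODE) is stated in [1, Theorem 2]. The only relation imposed between the step sizes is $\beta\ll\alpha$, and the analysis evaluates the Critics at their equilibria. We ask: *with the Critics actually running, how slow may the Actor be?*

Existing results do not answer this. Maei's theorem [2] uses diminishing steps and a projected Actor. Yu [4] treats constant steps and unbounded traces, for a fixed policy and a projected Critic. Projection has been removed for diminishing steps by Liu, Chen and Zhang [5] and, for two time scales with globally stable ODEs, by Mahadevan et al. [6]. The recent concentration bounds in [7] concern projected iterates.

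Two earlier observations are closest to the mechanism studied here. Yu, Mahmood and Sutton [8] reported long runs of large traces, and noted that they can disrupt temporal-difference learning. Borkar et al. [9] constructed a queue-driven scalar recursion whose second moment diverges, although it converges almost surely.

We find the exact threshold exponent for the coupled, unprojected network algorithm. Beyond the threshold the ODE limit itself fails, with probability tending to one. The reason is that a trace of size $1/\alpha$ appears about once in $\alpha^{-\kappa}$ iterations. It makes a Critic overshoot repeatedly, and $O(\sqrt{\log(1/\beta)})$ further iterations can produce a temporal difference much larger than $1/\beta$. The Actor needs $1/\beta$ iterations to make progress, so it must do so before this happens.

Several ingredients are classical. The index $\kappa$ is the tail exponent from the theory of random affine recursions [10]. The averaging argument uses Poisson equations [11]. The role of a Critic as a control variate is familiar from doubly robust policy gradients [12]. The square root has the same origin as in the tail of the area under a random walk excursion [13].

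Section II defines the algorithm and the index. Sections III and IV analyze the Critic and the Actor. Section V contains the three main theorems, and Section VI gives examples.

## II. Problem Formulation

### A. Algorithm

Agents $i=1,\dots,N$ observe independent trajectories of a finite Markov decision process with transition probabilities $P(s'|s,a)$. Agent $i$ follows a behavior policy $\pi_b^i$ and receives rewards whose law depends on $(i,s,a,s')$.

(A1) The rewards are bounded, and the discounts satisfy $0\le\gamma(s)\le\bar\gamma<1$. Each $\pi_b^i$ is positive and induces an irreducible chain, with matrix $P_b^i$ and stationary distribution $d^i$.

(A2) The matrix $\Phi$ with rows $\varphi(s)^T$ has full column rank. The target policy has the Gibbs form $\pi_w(a|s)\propto\exp(w^T\chi(s,a))$.

(A3) The row-stochastic consensus matrices $A_t$ are i.i.d. and independent of the data. Their diagonal entries are bounded away from zero, and $\bar A=E\{A_t\}$ is irreducible, with invariant probability vector $\psi$.

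We omit the agent index when possible. Write $\gamma_t=\gamma(s_t)$, $\varphi_t=\varphi(s_t)$ and

$$\rho_t=\frac{\pi_{w_t}(a_t|s_t)}{\pi_b(a_t|s_t)},\qquad \phi_t=\nabla\log\pi_{w_t}(a_t|s_t),\qquad \delta_t=R_{t+1}+(\gamma_{t+1}\varphi_{t+1}-\varphi_t)^T\theta_t .$$

The traces start from $f_0=1$, $e_0=\varphi_0$, $z_0=0$ and obey

$$f_{t+1}=1+\gamma_{t+1}\rho_tf_t,\quad e_{t+1}=\varphi_{t+1}+\gamma_{t+1}\rho_te_t,\quad \tilde e_t=f_t\phi_t+z_t,\quad z_{t+1}=\gamma_{t+1}\rho_t\tilde e_t. \tag{1}$$

With $g_t=\rho_t\delta_t\tilde e_t$ and weights $c^i>0$, the algorithm of [1] is

$$\theta^i_{t+1}=\theta^i_t+\alpha\rho^i_t\delta^i_te^i_t,\qquad \tilde w^i_t=w^i_t+\beta c^ig^i_t,\qquad w^i_{t+1}=\sum_jA_t^{ij}\tilde w^j_t. \tag{2}$$

Here $\alpha,\beta\in(0,1)$. The initial values are fixed, and $w_0^i=w_0$ for all $i$.

Let $V^{i,w}$ be the value function of $\pi_w$ for the rewards of agent $i$, and let $J^i(w)=d^{iT}V^{i,w}$. When a constant feature is present, this is the local criterion of [1], because the GTD(1) solution is the $d^i$-orthogonal projection of $V^{i,w}$. By (A1) and (A2), $V^{i,w}$ and its first two derivatives in $w$ are bounded. The associated ODE is

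$$\dot w=\nabla J(w),\qquad J=\sum_i\psi_ic^iJ^i,\qquad w(0)=w_0. \tag{3}$$

Our object of study is the *tracking time*

$$T_r=\min\{t:\ \max_i|w^i_t-w(\beta t)|>r\}.$$

Weak convergence to (3) on $[0,T]$ means that $P(T_r>T/\beta)\to1$ for every $r>0$.

The $\sigma$-algebra $\mathcal F_t$ contains the history up to the states at time $t$, excluding the actions at time $t$ and $A_t$. We write $E_t=E\{\cdot|\mathcal F_t\}$. Positive constants $c,C$ may change from line to line, and do not depend on the step sizes unless stated. "W.h.p." means with probability tending to one.

### B. Trace Index

For $p\ge1$ define the nonnegative matrix

$$M^i_p(w)_{ss'}=\sum_a\pi^i_b(a|s)P(s'|s,a)\Big[\gamma(s')\frac{\pi_w(a|s)}{\pi_b^i(a|s)}\Big]^p .$$

With $\operatorname{spr}$ denoting the spectral radius, let

$$\kappa^i(w)=\sup\{p\ge1:\operatorname{spr}M^i_p(w)<1\},\qquad \kappa(w)=\min_i\kappa^i(w). \tag{4}$$

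The sum of the entries of $(M_p^i)^n$ is log-convex in $p$, so the spectral radius is convex in $p$. At $p=1$ it is at most $\bar\gamma$. It is therefore below one for $p<\kappa^i$ and above one for $p>\kappa^i$. It follows that $\kappa^i$ and $\kappa$ are continuous functions with values in $(1,\infty]$.

### C. Properties of the Trace Variables

Let $C_\phi$ bound $|\phi_t|$. For any $\zeta>0$, the variable $Y_t=f_t+\zeta|z_t|$ satisfies

$$Y_{t+1}\le1+(1+C_\phi\zeta)\gamma_{t+1}\rho_tY_t. \tag{5}$$

Fix $\zeta$ so that $\lambda=(1+C_\phi\zeta)\bar\gamma<1$, and put $X_t=\sum_iY^i_t\ge1$. Then $X_{t+1}$, $|e^i_t|$ and $|\tilde e^i_t|$ are at most $CX_t$.

*Lemma 1:*

a) $E_tX_{t+1}\le N+\lambda X_t$. Moreover, for some $p_0\in(1,2]$, $E_kX_t^{p_0}\le CX_k^{p_0}$ for all $t\ge k$.

b) If $1<p<\min_{\tau\le T}\kappa(w(\tau))$ and $r$ is small enough, then $E\{X_t^p;\,t\le T_r\}\le C$ for all $t\le T/\beta$. If $w_0$ is an equilibrium of (3), one may take $T=\infty$.

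*Proof:* We have $E_t\rho_t=1$ and $\rho_t\le\bar\rho$ for a constant $\bar\rho$, so $E_t\rho_t^p\le\bar\rho^{\,p-1}$. Choose $p_0$ with $\lambda^{p_0}\bar\rho^{\,p_0-1}<1$. Part a) follows from (5) and Minkowski's inequality.

For b), fix an agent and a point $w^*$ of the trajectory. Let $M=M_p^i(w^*)$, and choose $\lambda_0\in(\operatorname{spr}M,1)$. The vector $h=\sum_{n\ge0}(M/\lambda_0)^n\mathbf 1$ is positive and satisfies $Mh\le\lambda_0h$. Use (5) with a smaller $\zeta$, which changes $Y_t$ by a bounded factor, and the inequality $(1+y)^p\le(1+\zeta)y^p+C$. This gives

$$E_t\{h(s_{t+1})Y_{t+1}^p\}\le\lambda_1h(s_t)Y_t^p+C,\qquad\lambda_1<1,$$

whenever $w^i_t$ is in a neighborhood of $w^*$.

By compactness, $[0,T]$ splits into finitely many intervals, on each of which one such neighborhood contains the $r$-tube around the trajectory. Multiply the inequality by $1\{t<T_r\}$ and iterate. Each change of interval costs a constant factor. ∎

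The next estimates hold until the first large trace. Fix $\eta\in(0,1)$ and $Q>0$. For a parameter $\varepsilon\to0$, set

$$B=\varepsilon^{\eta-1},\qquad \sigma=\min\{t:X_t>B\}\wedge\lceil\varepsilon^{-Q}\rceil. \tag{6}$$

Note that $X_\sigma\le CB$. We abbreviate $\sum_{t=k}^{l-1}$ by $\sum_{[k,l)}$.

*Lemma 2:* Let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $E_t\xi_t=0$. Suppose that $|\xi_t|\le U_t\le CB$ for $t<\sigma$, where $U_t$ is $\mathcal F_t$-measurable. Then w.h.p., simultaneously for all $k\le l\le\sigma$,

$$\Big|\sum_{[k,l)}\xi_t\Big|\le C\varepsilon^{\eta/3}\Big(\sum_{[k,l)}U_t+\frac1\varepsilon\Big),\qquad \sum_{[k,l)}X_t\le C(l-k)+o(1/\varepsilon). \tag{7}$$

*Proof:* Set $\xi_t=U_t=0$ for $t\ge\sigma$, and treat each coordinate and sign separately. By Hoeffding's lemma, $\exp(\vartheta\sum\xi_t-\vartheta^2\sum U_t^2/2)$ has mean at most one. Take $\vartheta=\varepsilon^{1-\eta/2}$. Except with probability $\exp(-\varepsilon^{-\eta/6})$,

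$$\sum_{[k,l)}\xi_t\le C\varepsilon^{\eta/2}\sum_{[k,l)}U_t+\varepsilon^{\eta/3-1}.$$

A union bound over $(k,l)$ proves the first inequality.

Now take $\xi_t=X_{t+1}-E_tX_{t+1}$ and $U_t=CX_t$. Lemma 1a) gives $(1-\lambda)\sum X_t\le N(l-k)+X_k+\sum\xi_t$. Insert the first inequality and absorb the term $C\varepsilon^{\eta/3}\sum X_t$ on the left. ∎

Call a sequence *negligible* if w.h.p. its sums over all $[k,l)$ with $l\le\sigma$ have norm at most $o(1)(l-k+1/\varepsilon)$. Here $o(1)$ is deterministic and uniform in $k,l$. By Lemma 2, the following sequences are negligible:

1. martingale differences bounded by $CX_t$;
2. differences $H_t-H_{t+1}$ with $|H_t|\le CX_t$;
3. terms bounded by $o(1)X_t$;
4. $v_t(s_{t+1})-d^Tv_t$, where the $v_t$ are uniformly bounded, $\mathcal F_t$-measurable functions of the state, and $v_{t+1}-v_t=o(1)$ for $t<\sigma$.

To verify item 4, solve $(I-P_b)u_t=v_t-d^Tv_t$ with $u_t$ linear in $v_t$. The sequence then equals

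$$[u_t(s_{t+1})-P_bu_t(s_t)]+[P_bu_t(s_t)-P_bu_{t+1}(s_{t+1})]+o(1),$$

which is covered by items 1–3.

## III. Critic

The Critics remain bounded up to time $\sigma$, however the Actor moves.

*Lemma 3:* Let $\alpha\le\varepsilon$. There are constants $h_0,c_0,C>0$ such that w.h.p., for all agents,

$$|\theta_l|\le(1-c_0)|\theta_k|+C\quad\text{whenever }l\le\sigma\text{ and }h_0\le\alpha(l-k)\le3h_0. \tag{8}$$

This holds uniformly over $\theta_0$, over bounded initial traces, and over all adapted sequences $w^i_t$. For fixed $\theta_0$, w.h.p. $\max_{t\le\sigma}|\theta_t|\le C$.

*Proof:* Write $\theta_{t+1}=(I+\alpha G_t)\theta_t+\alpha\rho_tR_{t+1}e_t$, where $G_t=\rho_te_t(\gamma_{t+1}\varphi_{t+1}-\varphi_t)^T$. Recursion (1) gives the exact identity

$$G_t=[e_{t+1}\varphi_{t+1}^T-e_t\varphi_t^T]-(\rho_t-1)e_t\varphi_t^T-\varphi_{t+1}\varphi_{t+1}^T .$$

By items 2, 1 and 4, $G_t+\bar G$ is negligible, where $\bar G=\Phi^T\operatorname{diag}(d)\Phi$ is positive definite.

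On an interval with $\alpha(l-k)\le3h_0$, (7) gives $\alpha\sum X_t\le Ch_0$. Expanding the time-ordered product,

$$\prod_{[k,l)}(I+\alpha G_t)=I-\alpha(l-k)\bar G+O(h_0^2)+o(1).$$

For small $h_0$ and $\alpha(l-k)\ge h_0$, its norm is at most $1-c_0$. Products over subintervals have norm at most $\exp(Ch_0)$, so the reward terms contribute at most $C$. This proves (8). Iterating over consecutive intervals proves the last claim. ∎

## IV. Actor

### A. Tracking Before the First Large Trace

Let $\bar w_t=\sum_i\psi_iw^i_t$, and let $\Xi_\tau$ be the flow of (3).

*Lemma 4:* Let $\max(\alpha,\beta)\le\varepsilon$, and fix $T$. Then w.h.p.

$$|w^i_l-\Xi_{\beta(l-k)}(\bar w_k)|=o(1),$$

uniformly over $i$ and over $k\le l\le\sigma$ with $l-k\le T/\beta$.

*Proof:* By Lemma 3, w.h.p. $|g^i_t|\le CX_t$ for $t<\sigma$. When applying Lemma 2, we stop the martingales at the first time the bound on the Critics or the bound (9) below fails. W.h.p. this changes nothing up to time $\sigma$.

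*1) Consensus.* Put $\Delta_t=\max_{i,j}|w_t^i-w_t^j|$ and $\ell=\lceil\varepsilon^{-\eta/6}\rceil$. By (A3), a product of a suitable fixed number of matrices $A_t$ has all entries at least $c$, with probability at least $c$. A product of $\ell$ matrices therefore halves diameters, except with probability $C\exp(-c\ell)$. W.h.p. this holds for all such consecutive products up to time $\sigma$. Unrolling (2),

$$\Delta_t+\beta X_t\le C\beta\ell U_t,\qquad U_t=\frac1\ell\sum_{j\le t}2^{-(t-j)/\ell}X_j. \tag{9}$$

We have $U_t\le CB$ and, by (7),

$$\sum_{[k,l)}U_t\le C\sum_{[k,l)}X_t+C\ell B\le C(l-k+1/\varepsilon).$$

Since $\varepsilon\ell B\to0$, the quantities $\Delta_t$, $|w^i_{t+1}-w^i_t|$ and $|\theta^i_{t+1}-\theta^i_t|$ are uniformly $o(1)$. Next,

$$\bar w_{t+1}-\bar w_t=\beta\sum_i\psi_ic^ig^i_t+\beta\xi_t,\qquad \xi_t=\frac1\beta\sum_{i,j}\psi_i(A_t^{ij}-\bar A^{ij})\tilde w^j_t .$$

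The matrix $A_t$ is independent of $(\mathcal F_t,\tilde w_t)$, so $E_t\xi_t=0$. The rows of $A_t-\bar A$ sum to zero, so $|\xi_t|\le C\ell U_t$. Apply Lemma 2 to $\xi_t/\ell$. Because $\ell\varepsilon^{\eta/3}\to0$, the sequence $\xi_t$ is negligible.

*2) Local drift.* For one agent, define

$$H_t(w,\theta)=z_t\,[V^w(s_t)-\theta^T\varphi_t]+f_t\nabla V^w(s_t).$$

Write $V=V^{w_t}$. By (1),

$$\begin{aligned}&g_t+H_{t+1}(w_t,\theta_t)-\nabla V(s_{t+1})\\&\quad=\rho_t(z_t+f_t\phi_t)\,[R_{t+1}+\gamma_{t+1}V(s_{t+1})-\theta_t^T\varphi_t]+\gamma_{t+1}\rho_tf_t\nabla V(s_{t+1}).\end{aligned}$$

Take $E_t$ of the right side. By the Bellman equation, the coefficient of $z_t$ becomes $V(s_t)-\theta_t^T\varphi_t$. By the differentiated Bellman equation and $E_t\{\rho_t\phi_t\}=0$, the coefficient of $f_t$ becomes $\nabla V(s_t)$. The conditional mean is thus $H_t(w_t,\theta_t)$, *for every value of $\theta_t$*.

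Consequently, $g_t-\nabla V^{w_t}(s_{t+1})$ is the sum of a martingale difference bounded by $CX_t$, the difference $H_t(w_t,\theta_t)-H_{t+1}(w_{t+1},\theta_{t+1})$, and

$$H_{t+1}(w_{t+1},\theta_{t+1})-H_{t+1}(w_t,\theta_t)=o(1)X_t. \tag{10}$$

By items 1–4, $g^i_t-\nabla J^i(w_t^i)$ is negligible.

*3) The ODE.* Combining the two steps, w.h.p.

$$\Big|\bar w_l-\bar w_k-\beta\sum_{[k,l)}\nabla J(\bar w_t)\Big|\le o(1)\,[\beta(l-k)+1].$$

Since $\nabla J$ is bounded and Lipschitz, Gronwall's inequality and $\Delta_l=o(1)$ complete the proof. ∎

### B. Effect of a Large Trace

Call a state $s$ *holding* if it has the following three properties:

- $\gamma(s)>0$;
- there are actions $a,a'$ with $P(s|s,a)>0$, $P(s|s,a')>0$ and $\chi(s,a)\ne\chi(s,a')$;
- for each agent, the reward conditional on the transition $s\to s$ is not almost surely constant.

Deterministic rewards that differ between $a$ and $a'$ satisfy the last property. The instability results use two nondegeneracy assumptions.

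(A4) The matrix $E\{A_t^TA_t\}$ is nonsingular.

(A5) For every $s$ with $\gamma(s)>0$ and every $u$ in the convex hull of the feature vectors, some holding state $s'$ with $\varphi(s')^Tu\ne0$ equals $s$ or is reachable from $s$ through states with positive discount.

Assumption (A4) prevents consensus from always cancelling large steps of different agents. Assumption (A5) is generic in the setting of [1]. Indeed, suppose that there is a constant feature, the discounts are positive, and no $\chi(s,\cdot)$ is constant. Then $u\neq0$, so $\Phi u\ne0$. Hence (A5) holds whenever all transition probabilities are positive and the mean rewards differ between actions.

Below, $\mathcal B$ is the closed ball of radius $r$ around a point $w^*$, and

$$K=\big\lceil\sqrt{2\log(1/\beta)}\,\big\rceil .$$

An *exit* occurs at time $t$ if $w^j_t\notin\mathcal B$ for some $j$.

*Lemma 5:* Let $\kappa^i(w^*)<q$, and let $r$ be small enough. For all large $x$ and every finite stopping time $k$, there is a stopping time $k'\in[k,k+C\log x]$ such that

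$$P(f^i_{k'}\ge x\text{ or an exit occurs in }[k,k']\mid\mathcal F_k)\ge x^{-q}.$$

*Proof:* Choose $p\in(\kappa^i(w^*),q)$, so that $\Lambda=\operatorname{spr}M^i_p(w^*)>1$. Take an irreducible diagonal block of this matrix with spectral radius $\Lambda$ and Perron vector $h>0$. With probability at least $c$, the agent reaches a state of this block in a bounded number of steps.

Let $\rho^*=\pi_{w^*}/\pi_b^i$. On the block, define the irreducible transition law

$$\hat P(a,s'|s)=\pi^i_b(a|s)P(s'|s,a)\,[\gamma(s')\rho^*(s,a)]^p\,\frac{h(s')}{\Lambda h(s)} .$$

Let $S_m$ be the sum of $\log(\gamma\rho^*)$ over the next $m$ transitions. Under $\hat P$, $S_m/m$ converges to a constant $\mu$. On paths in the block,

$$\log(d\hat P/dP)=pS_m-m\log\Lambda+O(1).$$

Relative entropy is nonnegative, so $\mu\ge(\log\Lambda)/p>0$. Changing measure gives, for any fixed $\zeta'>0$ and large $m$,

$$P(|S_m-\mu m|\le\zeta'm)\ge c\exp(-p(\mu+\zeta')m).$$

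Choose $\zeta'$ with $p(\mu+\zeta')<q(\mu-2\zeta')$. Choose $r$ so that $|\log\pi_w-\log\pi_{w^*}|\le\zeta'$ on $\mathcal B$. On the displayed event, either an exit occurs or (1) gives $f^i\ge\exp((\mu-2\zeta')m)$ at the end of these transitions. Take $m=\lceil\log x/(\mu-2\zeta')\rceil$. ∎

*Lemma 6:* Let (A1)–(A5) hold. There is $C_1$ such that the following holds for all small $\beta$ and all $\alpha\in(0,1)$. If $\alpha f^i_k\ge\exp(C_1K)$ at a stopping time $k$, then an exit occurs in $[k,k+2K]$ with conditional probability at least $\exp(-C_1K)$.

*Proof:* We prescribe fewer than $2K$ successive events, each of conditional probability at least $c$. We stop if an exit occurs earlier, so we may assume throughout that $w^i_t\in\mathcal B$. In particular, $\rho_t$ is bounded away from zero.

By (1), $u=e_k/f_k$ is a convex combination of feature vectors. Also $\gamma(s_k)>0$, since $f_k>1$. By (A5) and compactness, a holding state $s$ with $|\varphi(s)^Tu|\ge c$ can be reached along a path of bounded length with positive discounts. Prescribe that the agent follows this path and then makes $K+1$ transitions $s\to s$.

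During these steps $e_t=\Pi_te_k+O(\exp(CK))$, where $\Pi_t\ge\exp(-CK)$ is the product of the factors $\gamma\rho$. These constants do not depend on $C_1$. For $C_1$ large enough, therefore,

$$L_t=\alpha\rho_t(1-\gamma(s))\varphi(s)^Te_t\quad\text{satisfies}\quad|L_t|\ge3\exp(K).$$

Put $v_t=(1-\gamma(s))\varphi(s)^T\theta_t$. On a transition $s\to s$ we have $\delta_t=R_{t+1}-v_t$ and $v_{t+1}=v_t+L_t\delta_t$. On two consecutive such transitions,

$$\delta_{t+1}=(1-L_t)\delta_t+R_{t+2}-R_{t+1}. \tag{11}$$

The reward is not constant, so at the first transition $s\to s$ we can also prescribe $|\delta_t|\ge c$, whatever the value of $v_t$. For small $\beta$, (11) then multiplies $|\delta|$ by at least $\exp(K)$ at each further transition. At the last one,

$$|\delta_t|\ge c\exp(K^2)\ge c\beta^{-2}.$$

At this last transition, the actions $a$ and $a'$ give values of $\tilde e_t$ that differ by $f_t(\chi(s,a)-\chi(s,a'))$. One of them, determined by $\mathcal F_t$, thus gives $|\tilde e_t|\ge c$. Prescribe that action. Then $|\tilde w^i_t-w^*|\ge c/\beta$.

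Finally, $E|A_ty|^2\ge c|y|^2$ by (A4), while $|A_ty|^2\le N|y|^2$. Hence $P(|A_ty|\ge c|y|)\ge c$ for every $y\in\mathbb R^N$. Apply this to a coordinate of $(\tilde w^j_t-w^*)_j$ of largest norm. With probability at least $c$, some $w^j_{t+1}$ is at distance at least $c/\beta$ from $w^*$, which is an exit. The total probability is at least $c^{2K}$, and we enlarge $C_1$ if necessary. ∎

*Lemma 7:* Let (A1)–(A5) hold, and let $\kappa(w^*)<q$. There are $r,C>0$ such that, as $\beta\to0$, w.h.p. an exit occurs in $[k,\ k+\alpha^{-q}\exp(CK)]$. The convergence is uniform in $k$ and in $\alpha\in(0,1)$.

*Proof:* Choose $i$ and $q'$ with $\kappa^i(w^*)<q'<q$, and put $x=\exp(C_1K)/\alpha$. Lemma 5 followed by Lemma 6 is a trial of length at most $C\log x$. Whatever the past, it produces an exit with probability at least $x^{-q'}\exp(-C_1K)$. Repeat the trial over $x^q\exp(C_1K)$ iterations. The probability of no exit is at most $\exp(-cx^{q-q'}/\log x)$, which tends to zero. ∎

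## V. Convergence Analysis

### A. Admissible Separation of Time Scales

*Theorem 1:* Let (A1)–(A3) hold. Fix $T>0$ and put $\kappa_T=\min_{0\le\tau\le T}\kappa(w(\tau))$. Let $\beta\to0$ with

$$\frac{\log\beta}{\log\alpha}\to\nu\in(0,\infty].$$

a) If $\nu<\kappa_T$, then $P(T_r>T/\beta)\to1$ for every $r>0$.

b) If $\nu>\kappa_T$ and (A4), (A5) hold, then $P(T_r>T/\beta)\to0$ for some $r>0$. If moreover $\nu>\kappa(w_0)$, the processes $\tau\mapsto(w^i_{\lfloor\tau/\beta\rfloor})_i$ are not tight in the Skorokhod space.

c) Suppose each Critic is projected after every step onto a fixed ball containing its initial value. Then the conclusion of a) holds whenever $\alpha,\beta\to0$, with no relation between them.

*Proof:* a) It suffices to treat small $r$. Put $\varepsilon=\max(\alpha,\beta)$ and $\nu'=\max(\nu,1)$, so that $1/\beta=\varepsilon^{-\nu'+o(1)}$. Choose $p<\kappa_T$ and $\eta$ with $p(1-\eta)>\nu'$, and take $Q>\nu'$. By Lemma 1b),

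$$P(X_t>B\text{ for some }t\le T_r\wedge T/\beta)\le C\beta^{-1}B^{-p}\to0. \tag{12}$$

Thus w.h.p. $\sigma\ge T_r\wedge T/\beta$. Lemma 4 with $k=0$ then excludes $T_r\le T/\beta$.

b) By continuity, choose $\tau_0<T$ and $q$ with $\kappa(w(\tau_0))<q<\nu$. Apply Lemma 7 with $w^*=w(\tau_0)$ and $k=\lceil\tau_0/\beta\rceil$. In ODE time, the interval in that lemma has length

$$\beta\alpha^{-q}\exp(CK)=\beta^{\,1-q/\nu+o(1)}\to0.$$

The ODE solution stays within $o(1)$ of $w^*$ on this interval. Hence w.h.p. $T_{r/2}\le T/\beta$.

If $\nu>\kappa(w_0)$, take $\tau_0=0$. The interpolated process then leaves a fixed ball around its initial value at a time tending to zero in probability. This is incompatible with a subsequential limit that is right-continuous at zero.

c) Take $\varepsilon=\beta$, $Q=2$, and $\eta$ with $p_0(1-\eta)>1$. By Lemma 1a), w.h.p. $\sigma>T/\beta$. The proof of Lemma 4 used $\alpha\le\varepsilon$ in two places. The first was to bound the Critics, which is now automatic. The second was to bound the part of (10) due to $\theta_{t+1}-\theta_t$. That part is now at most

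$$CX_t\min(1,\alpha X_t)\le C\alpha^{p_0-1}X_t^{p_0}.$$

Its sum over $t\le T/\beta$, multiplied by $\beta$, has mean $O(\alpha^{p_0-1})\to0$. The rest of the proof is unchanged. ∎

Since $\kappa_T>1$, part a) always covers $\beta=\alpha$, and it also covers an Actor faster than the Critic. Part b) shows that $\beta\ll\alpha$ is not sufficient for [1, Theorem 2] when the Critics are generated by (2). The ball in c) need not contain the Critic's equilibrium.

### B. Time Spent Near an Equilibrium

*Theorem 2:* Let (A1)–(A5) hold, and let $1\le\nu<\infty$. Let $w_0$ be an asymptotically stable equilibrium of (3), and let $p<\kappa(w_0)<q$. Then, for all small enough $r$,

$$P(\alpha^{-p}\le T_r\le\alpha^{-q})\to1.$$

*Proof:* Since $\nu$ is finite, $\exp(CK)=\alpha^{-o(1)}$. Lemma 7, with an exponent between $\kappa(w_0)$ and $q$, gives the upper bound.

For the lower bound, put $\varepsilon=\max(\alpha,\beta)=\alpha^{1+o(1)}$. Choose $p'\in(1,\kappa(w_0))$ and $\eta$ with $p'(1-\eta)>p$, and take $Q>p'$. As in (12), w.h.p. $\sigma\ge T_r\wedge\alpha^{-p}$.

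By asymptotic stability, there are $r'>0$ and $T>1$ with the following property. Every ODE trajectory starting within $r'$ of $w_0$ stays within $r/2$ of it, and is within $r'/2$ of it after time $T-1$. Lemma 4 holds simultaneously on all consecutive intervals of $\lfloor T/\beta\rfloor$ iterations up to $\sigma$. By induction, $\bar w_t$ starts each interval within $r'$ of $w_0$, and $T_r>\sigma$. Hence $T_r>\alpha^{-p}$ w.h.p. ∎

In ODE time, the network thus stays near the equilibrium for $\beta\alpha^{-\kappa(w_0)+o(1)}$. This quantifies the unspecified horizon $T_\beta$ in [1, Theorem 2].

### C. Fixed Critic Step Size

*Theorem 3:* Let (A1)–(A5) hold, and let $w_0$ be any point with $\kappa(w_0)<\infty$. For every small enough fixed $\alpha$ and $r$, there are $c,C>0$, which may depend on $\alpha$, such that

$$P\Big(c\sqrt{\log(1/\beta)}\le\log T_r\le C\sqrt{\log(1/\beta)}\Big)\to1\quad\text{as }\beta\to0.$$

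*Proof:* The upper bound follows from Lemma 7, since the ODE solution moves by $o(1)$ in $\exp(O(K))$ iterations. For the lower bound, we show that, as $H\to\infty$ and uniformly in $\beta$,

$$\max_i\max_{t\le H}|\theta^i_t|\le\exp(C\log^2H)\quad\text{w.h.p.} \tag{13}$$

*1) Blocks.* Put $m=\lceil h_0/\alpha\rceil$ and $X^*=2N/(1-\lambda)\ge X_0$. Divide time into blocks: a block starting at $k$ ends at the first $l\ge k+m$ with $X_l\le X^*$. All estimates for a block are conditional on $\mathcal F_k$ and uniform in the past.

By Lemma 1a), $E_kX_{k+m}\le X^*$. Also $E_tX_{t+1}\le\lambda'X_t$ when $X_t>X^*$, where $\lambda'=(1+\lambda)/2$. Therefore

$$P(l-k>m+j)\le(\lambda')^j. \tag{14}$$

Let $\Theta_t=\log\max(R_0,\max_i|\theta_t^i|)$, with $R_0$ a large constant. Within a block, $\Theta_t-\Theta_k$ is at most

$$S=\sum_{[k,l)}\log(1+C\alpha X_t).$$

*2) Negative drift.* Apply Lemma 3 from time $k$, with $\varepsilon=\alpha$, $Q=2$ and $p_0(1-\eta)>1$. By (14) and Lemma 1a), with probability tending to one as $\alpha\to0$, the block has length at most $2m$ and contains no $X_t>B$. By (8), there is thus a constant $c_1>0$ for which the event

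$$\mathcal G=\{\Theta_l\le\max(\log R_0,\ \Theta_k-c_1)\}$$

has probability tending to one as $\alpha\to0$.

Put $Z=-c_1$ on $\mathcal G$ and $Z=S$ otherwise. Then always $\Theta_l\le\max(\log R_0,\Theta_k+Z)$. By Hölder's inequality, Lemma 1a) and (14),

$$E\{S;\mathcal G^c\}\le C\alpha\sum_{j\ge0}P(\mathcal G^c,\ l-k>j)^{1-1/p_0}\le CP(\mathcal G^c)^{1-1/p_0}+C\alpha .$$

Fix $\alpha$ so small that $E\{Z\}\le-c_1/2$. From now on, constants may depend on $\alpha$.

*3) Tails.* Except with probability $C\exp(-cj)$, the block has length at most $m+j$, and $X_t\le\exp(j)$ throughout it. In that case $S\le Cj^2$. Hence

$$P(S>y)\le C\exp(-c_2\sqrt y).$$

For a large constant $C_2$, w.h.p. none of the first $H$ blocks has $S>C_2\log^2H$.

Put $\hat Z=\min(Z,C_2\log^2H)$ and $\vartheta=c_2/(2\sqrt{C_2}\log H)$. Then $\vartheta\hat Z^+\le(c_2/2)\sqrt{\hat Z^+}$, so $E\{\hat Z^2\exp(\vartheta\hat Z^+)\}\le C$. For large $H$,

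$$E\exp(\vartheta\hat Z)\le1-c_1\vartheta/2+C\vartheta^2\le1.$$

The sum of $\hat Z$ over any given run of consecutive blocks therefore exceeds $3\log H/\vartheta$ with probability at most $H^{-3}$. Take a union bound over the at most $H^2$ runs among the first $H$ blocks. This bounds $\Theta$ by $C\log^2H$ at block ends. The bound on $S$ extends this to all $t\le H$, proving (13).

*4) The Actor.* Take $H=\lceil\exp(c\sqrt{\log(1/\beta)})\rceil$ with $c$ small. Then (13) bounds the Critics by $\beta^{-1/2}$. By Markov's inequality, w.h.p. $\sum_{t\le H}X_t\le H^2$. Consensus does not increase $\max_i|w_t^i-w_0|$, so this distance is at most $C\beta^{1/2}H^2\to0$ for $t\le H$. Since also $\beta H\to0$, w.h.p. $T_r>H$. ∎

## VI. Examples

*1) Breakdown during learning.* Take one agent, one state, the feature $\varphi=1$, and two actions, of which the first has the larger reward. Let $\gamma=0.9$, let the behavior policy be uniform, and let $y$ be the target probability of the first action. The index solves

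$$(1.8y)^\kappa+(1.8(1-y))^\kappa=2.$$

At $y=0.6$ we obtain $\kappa\approx8.6$. By Theorem 1b), the choice $\beta=\alpha^9$ fails immediately, although the traces have bounded eighth moments near this policy. The phenomenon is therefore not caused by infinite variance.

Along the ODE, $y$ increases to one and $\kappa$ decreases to $\log2/\log1.8\approx1.18$. For $\nu$ between this limit and the initial index, the algorithm follows the ODE up to the deterministic time at which $\kappa(w(\tau))=\nu$, and on no longer interval.

*2) The traffic network of [1].* We read a traffic jam as a self-transition, and join episodes through a terminal state with zero discount. Elsewhere $\gamma=0.9$. A jam has probability $0.2$ under the exit action and $1-1/s$ under the other action, and the two rewards differ. The radial basis features are positive. Thus (A5) holds when the policy features distinguish the actions. We assume (A3) and (A4) for the communications.

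Two of the agents exit with probabilities $0.13$ and $0.97$. A spectral radius is at least any diagonal entry, so it suffices to consider state 2. If the target policy exits there with probability at least $1/2$, the first agent has

$$(M_3)_{22}\ge0.13\cdot0.2\cdot(0.45/0.13)^3>1.$$

If it exits with probability at most $1/2$, the second agent has

$$(M_{1.6})_{22}\ge0.03\cdot0.5\cdot15^{1.6}>1.$$

Hence $\kappa(w)<3$ for every $w$, and with $\beta=\alpha^3$ the ODE limit fails from *every* initial policy. This is an effect of the diversity of the network, since a single agent has $\kappa^i=\infty$ at policies close to its own behavior policy.

At the uniform policy, $\kappa<1.6$. The second experiment of [1] uses $(\alpha,\beta)=(0.007,0.0001)$, for which $\log\beta/\log\alpha\approx1.86$. Our asymptotic results say nothing about that finite run. They do show that, from the uniform policy, shrinking both steps along this power law does not recover the ODE.

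## VII. Conclusion

For the distributed AC algorithm with unprojected GTD(1) Critics, the gradient ODE is valid for $\beta=\alpha^\nu$ when $\nu$ is below the trace index along the trajectory, and generically invalid when $\nu$ is above it. At each policy the index is set by the worst agent, however small its weight. Equal step sizes are always admissible on finite ODE horizons, and so are arbitrary vanishing step sizes if the Critics are projected.

The boundary case $\nu=\kappa_T$ and the exact constant in Theorem 3 are not determined here. The proofs also do not cover dependent communication matrices, or instability in models that violate (A4) or (A5).
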